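\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks]{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\rmd}{\mathrm{d}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{AdjointDEIS Revisited: A Short Proof of the Convergence Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients of a loss on the output of a diffusion model can be computed by
solving the continuous adjoint equations. Blasingame and Liu introduced the
AdjointDEIS-$k$ solvers for these equations, and their main theorem states
that the solvers have order $k$ for $k=1,2$. We give a short proof that uses
only the fundamental theorem of calculus and the triangle inequality. After a
rescaling, both solvers and all three gradients obey one recursion, and the
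second order follows from the symmetry of a step about its midpoint. The
resulting bound is explicit. It needs neither small steps nor a relation
between the step size and the number of steps, and it accounts for inexact
sampling trajectories. We also state the hypotheses that the original proof
uses tacitly, and show by examples that they cannot be omitted. Lastly, we
give an elementary proof of the companion theorem that the adjoint of a
diffusion SDE solves an ODE.
\end{abstract}

\section{Introduction}
Diffusion models turn Gaussian noise into data by following a learned
differential equation~\cite{ddpm,score}. A trained model can be steered by
defining a loss on its output and descending in the initial noise, the
conditional information, or the weights. The required gradients solve the
continuous adjoint equations~\cite{pontryagin,node}, which must themselves be
discretized.

Blasingame and Liu~\cite{bl} designed two exponential integrators for this
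purpose and established their orders of convergence in
\cite[Theorem 2.1]{bl}. Their argument, adapted from the analysis of
DPM-Solver++~\cite{dpmpp}, retraces the design of the solvers. It expands the
integrand, evaluates exponentially weighted moments, and then bounds each
approximation made in passing from that expansion to the implemented formula.
The analysis is much shorter if one compares the implemented formula directly
with the integral it approximates.

\subsection{Contributions}
First, we prove the convergence theorem (Theorem~\ref{thm:main}) by this
direct comparison. The whole proof consists of the
identities~\eqref{eq:exact} and~\eqref{eq:scheme} and the two steps in
Appendix~\ref{app:proof}. It invokes no lemma of~\cite{bl} and no convergence
theorem for numerical methods. Next, we clarify the statement. Read literally,
the printed theorem is false: it has a misprinted exponent, and its proof uses
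three conditions that its assumptions do not list. We prove the theorem under
the conditions that its proof uses, less two that turn out to be unnecessary.
Finally, we give a self-contained proof of \cite[Theorem 3.1]{bl}, on adjoints
of SDEs with additive noise (Theorem~\ref{thm:sde}).

\subsection{Diffusion Models}
Let the noise schedule $\alpha_t,\sigma_t$ be positive and continuously
differentiable on $[t_0,T]$, with $\lambda_t=\log(\alpha_t/\sigma_t)$ strictly
decreasing.\footnote{The initial time is written as $0$ in~\cite{bl}.
Positivity of $\sigma$ at that time is implicit there, since otherwise the
first step in $\lambda$ would be infinite.} Given a noise prediction model
$\epsilon_\theta$ and conditional information $z$, samples are produced by
solving
\begin{equation}
  \dot x_t=f(t)x_t+\frac{g^2(t)}{2\sigma_t}\epsilon_\theta(x_t,z,t),
  \qquad f=\frac{\dot\alpha}{\alpha},
  \qquad g^2=2\sigma\dot\sigma-2f\sigma^2,
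\end{equation}
from $T$ down to $t_0$. We use the increasing variables
\begin{equation}
  \label{eq:u}
  u=\frac{\sigma}{\alpha},\qquad r=\log u=-\lambda,
  \qquad\text{for which}\qquad \frac{g^2}{2\sigma}=\alpha\dot u .
\end{equation}
Functions of $t$ are also regarded as functions of $r$. A dot denotes
$\rmd/\rmd t$ and a prime denotes $\rmd/\rmd r$. Vectors carry the Euclidean
norm and matrices the operator norm.

\section{Adjoint Diffusion ODEs}
\textbf{Problem statement.} Let $\cL$ be a differentiable loss on the output
$x_{t_0}$, and let $J_x,J_z,J_\theta$ be the Jacobians of $\epsilon_\theta$.
The adjoint states are the row vectors that start from
$(D\cL(x_{t_0}),0,0)$ at time $t_0$ and satisfy
\begin{equation}
  \label{eq:adjoint}
  \dot a_x=-fa_x-\frac{g^2}{2\sigma}a_xJ_x,\qquad
  \dot a_z=-\frac{g^2}{2\sigma}a_xJ_z,\qquad
  \dot a_\theta=-\frac{g^2}{2\sigma}a_xJ_\theta
\end{equation}
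along $x_t$. We want to bound the error of AdjointDEIS on a grid
$t_0<t_1<\dots<t_M=T$. A subscript $i$ denotes the value at $t_i$.

\subsection{Simplified Formulation of the Adjoint Equations}
Collect the three adjoint states into one row vector and the three Jacobians
into one square matrix:
\begin{equation}
  y=(\alpha a_x,\ a_z,\ a_\theta),\qquad
  A=\begin{pmatrix}\alpha J_x&J_z&J_\theta\\0&0&0\\0&0&0\end{pmatrix},
  \qquad V=yA .
\end{equation}
The blocks $V^x=\alpha^2a_xJ_x$, $V^z=\alpha a_xJ_z$ and
$V^\theta=\alpha a_xJ_\theta$ of $V$ are the scaled vector-Jacobian products
of~\cite{bl}. By~\eqref{eq:u} and the product rule, \eqref{eq:adjoint} says
that $\dot y=-\dot u\,V$. Since $\rmd u=e^r\rmd r$,
\begin{equation}
  \label{eq:exact}
  y_{i+1}=y_i-\int_{r_i}^{r_{i+1}}V(r)\,e^r\,\rmd r .
\end{equation}

\subsection{Convergence of the Numerical Solvers}
Write
\[
  h_i=r_{i+1}-r_i,\qquad h=\max_i h_i,\qquad \rho_i=\frac{h_{i-1}}{h_i},
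  \qquad \delta_i=u_{i+1}-u_i=\int_{r_i}^{r_{i+1}}e^r\,\rmd r .
\]
Our $h_i$ is positive; the signed step of~\cite{bl} is $-h_i$. For a sequence
$W$ define
\begin{equation}
  D_iW=\begin{cases}
    W_i, & k=1\text{ or }i=0,\\[2pt]
    W_i+\dfrac{W_i-W_{i-1}}{2\rho_i}, & k=2\text{ and }i\ge1.
  \end{cases}
\end{equation}
The solver is supplied with states $\tilde x_i$, which may differ from $x_i$.
Let $\tilde A_i$ be the matrix $A$ evaluated at $(\tilde x_i,z,t_i)$. Let
$\tilde y_i=(\alpha_i\tilde a_{x,i},\tilde a_{z,i},\tilde a_{\theta,i})$ hold
the computed adjoints, and put $\tilde V_i=\tilde y_i\tilde A_i$.

\medskip\noindent
\textbf{AdjointDEIS-$k$.} Starting from the exact initial values, set
\begin{align*}
  \tilde a_{x,i+1}&=\frac{\alpha_i}{\alpha_{i+1}}\tilde a_{x,i}
     +\frac{\sigma_{i+1}}{\alpha_{i+1}^2}(e^{-h_i}-1)\,D_i\tilde V^x,\\
  \tilde a_{p,i+1}&=\tilde a_{p,i}
     +\frac{\sigma_{i+1}}{\alpha_{i+1}}(e^{-h_i}-1)\,D_i\tilde V^p,
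     \qquad p\in\{z,\theta\}.
\end{align*}
For $k=1$ this is AdjointDEIS-1 \cite[Equation (2.14)]{bl}. For $k=2$ it is
AdjointDEIS-2M \cite[Algorithm 1]{bl}, including its first-order starting
step. Multiply the first line by $\alpha_{i+1}$ and note that
$u_{i+1}(e^{-h_i}-1)=-\delta_i$. The three updates become
\begin{equation}
  \label{eq:scheme}
  \tilde y_{i+1}=\tilde y_i-\delta_i\,D_i\tilde V,\qquad \tilde y_0=y_0 .
\end{equation}
The theorem is obtained by subtracting~\eqref{eq:exact}
from~\eqref{eq:scheme}.

\begin{theorem}[AdjointDEIS-$k$ has order $k$]
\label{thm:main}
Let $k\in\{1,2\}$. Suppose that $V$ is a $C^{k-1}$ function of
$r\in[r_0,r_M]$, that $\|\tilde A_i\|\le L$ for all $i$, and, if $k=2$, that
$\rho_i\ge c>0$ for $1\le i<M$. Put $U=\sigma_T/\alpha_T$,
\[
  \omega=\max_{|r-s|\le2h}\|V^{(k-1)}(r)-V^{(k-1)}(s)\|,\qquad
  \eta=\max_i\|y_i(\tilde A_i-A_i)\|,
\]
and let $(\kappa,K)=(1,0)$ if $k=1$ and $(\kappa,K)=(1+1/c,\ \max\|V'\|)$ if
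$k=2$. Then
\begin{equation}
  \label{eq:bound}
  \max_{0\le i\le M}\|\tilde y_i-y_i\|
  \le Ue^{\kappa LU}\Big(h^{k-1}\omega+\tfrac32Kh^2+\kappa\eta\Big).
\end{equation}
In particular, if $V^{(k-1)}$ is Lipschitz, $\eta=\cO(h^k)$, and $L,c$ do not
depend on the grid, then the errors in $a_x$, $a_z$ and $a_\theta$ are
$\cO(h^k)$, uniformly over all grid points including $T$.
\end{theorem}

For exact states $\eta=0$. More generally, $\eta=\cO(h^k)$ whenever the
Jacobians are uniformly Lipschitz in $x$ and the states are accurate to order
$k$. The proof is in Appendix~\ref{app:main}, together with a comparison of
these hypotheses with those of~\cite{bl}.

\section{Adjoint Diffusion SDEs}
The noise in a diffusion SDE does not depend on the state. It therefore
cancels in the difference of two solutions driven by the same Wiener path, and
a gradient depends only on such differences. This gives
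\cite[Theorem 3.1]{bl} with one derivative of the drift in place of infinitely
many. As in that theorem, time runs forwards. The proof is in
Appendix~\ref{app:sde}.

\begin{theorem}
\label{thm:sde}
Let $F:\R^d\times[0,T]\to\R^d$ be continuous, with a continuous and bounded
Jacobian $\partial_xF$. Let $G:[0,T]\to\R^{d\times m}$ be continuously
differentiable, let $\cL:\R^d\to\R$ be differentiable, and let $w$ be an
$m$-dimensional Wiener process. Let $x$ solve
\[
  \rmd x_t=F(x_t,t)\,\rmd t+G(t)\circ\rmd w_t
\]
from $x_0$. Then, almost surely, $a(t)=\partial\cL(x_T)/\partial x_t$ exists
for every $t$ and is the unique solution of
\begin{equation}
  \label{eq:sdeadj}
  \dot a(t)=-a(t)\,\partial_xF(x_t,t),\qquad a(T)=D\cL(x_T).
\end{equation}
The solution is strong, in that it is a measurable function of $x_0$ and the
path of $w$.
\end{theorem}

The class $C_b^{\infty,1}$ used in~\cite{bl} is covered. A drift in this class
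is jointly Lipschitz and has bounded second derivatives in $x$, so
$\partial_xF$ is bounded and is a uniform limit of continuous difference
quotients.

\section{Related Work}
The solvers and both theorems are due to Blasingame and Liu~\cite{bl}, whose
convergence analysis follows Lu et al.~\cite{dpm,dpmpp}. Our contribution lies
in the proofs and the explicit bound.

The variables $x/\alpha$ and $\sigma/\alpha$ come from DDIM~\cite{ddim} and
DEIS~\cite{deis}. Pan et al.~\cite{pan} wrote the adjoint equations in these
variables, so~\eqref{eq:exact} is essentially theirs. Bounding a global error
by accumulated local defects is the classical approach to multistep
methods~\cite[Chapter III]{hnw}, including exponential ones~\cite{ho}. Roy and
Nair~\cite{cab} recently used it for a different diffusion sampler, with the
same running maximum of errors as in our Step~2. We compare these arguments
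with ours in Appendix~\ref{app:related}.

\section{Conclusion}
In rescaled variables, AdjointDEIS replaces a weighted average of $V$ over
each step by the value at the left endpoint or by an extrapolated value at the
midpoint. Estimating that replacement directly gives both orders of
convergence for all three gradients.

\medskip\noindent
\textbf{Limitations.} The factor $e^{\kappa LU}$ is a worst-case bound and may
be very pessimistic for trained networks. We retain the step-ratio condition
of~\cite{bl} for $k=2$. We claim no order of convergence along SDE paths,
where $V$ is generally not Lipschitz.

\newpage
\appendix

\noindent
\textbf{Organization of the appendix.} Appendix~\ref{app:related} compares our
proofs with earlier ones. Appendix~\ref{app:main} proves
Theorem~\ref{thm:main}. Appendix~\ref{app:examples} gives the examples that
force our reading of the original statement; the proofs do not use them.
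Appendix~\ref{app:sde} proves Theorem~\ref{thm:sde}.

\section{Additional Related Work}
\label{app:related}

\textbf{AdjointDEIS.} The proof in \cite[Appendices B and C]{bl} passes
through an intermediate formula that contains the exact derivative of $V$ and
exact exponential moments. We never form this formula.
Table~\ref{tab:compare} lists the work saved.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of the convergence theorem.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
 & Blasingame and Liu~\cite{bl} & This paper\\
\midrule
Local error & Taylor expansion; moments by integration by parts and
  $\varphi$-functions & One identity, \eqref{eq:split}\\
Weight in 2M & Series comparison of $(e^h-h-1)/h$ with $(e^h-1)/2$
  & An odd function integrates to zero\\
Error recursion & Separate for $k=1$ and $k=2$, and repeated for $z,\theta$
  & One for all cases\\
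Closing the recursion & For $k=2$, implicit in the new error; needs small $h$
  & Explicit; holds for every $h$\\
Summing over steps & Assumes $h=\cO(1/M)$ & $\sum_i\delta_i$ telescopes\\
\bottomrule
\end{tabularx}
\end{table}

\noindent
\textbf{Adams methods.} By~\eqref{eq:scheme}, AdjointDEIS-1 is Euler's method
in $u$. AdjointDEIS-2M is not the Adams--Bashforth method in $u$, whose weight
would be $\delta_i/(2\delta_{i-1})$ rather than $h_i/(2h_{i-1})$. Nor is it
the exponential Adams method in $\lambda$. A proof by way of those
methods~\cite{hnw,ho} would need their consistency analysis and a further
estimate for the changed weight. Step~1 below does both jobs at once. It also
covers the starting step, whereas the global error argument of~\cite{cab}
assumes accurate starting values.

\medskip\noindent
\textbf{Stochastic adjoints.} Theorem 3.1 of~\cite{bl} is deduced there from
the stochastic adjoint equation of Li et al.~\cite{li}, which rests on
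two-sided Stratonovich calculus and stochastic flows~\cite{kunita}.
Kidger~\cite{kidger} uses rough paths. These approaches also handle
state-dependent noise, which ours does not. For additive noise, Mei and
Taghvaei~\cite{mei} cite differentiability of the flow and pair its Jacobian
with the adjoint. We pair the adjoint with a finite difference of solutions,
which proves differentiability and the formula together. Both ingredients are
classical: the pairing is that of optimal control~\cite{pontryagin}, and
removing additive noise path by path is the simplest case of the
Doss--Sussmann method~\cite{doss,sussmann}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Assumptions}
\label{app:assumptions}
Assumptions C.1--C.4 of~\cite{bl} are that $V$ is $C^{k-1}$; that
$\epsilon_\theta$ is continuous in $t$, and uniformly Lipschitz and $C^1$ in
$x$; that $h=\cO(1/M)$; and that $\rho_i>c>0$. We need neither $h=\cO(1/M)$
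nor the smallness of $h$ invoked in the proof there. That proof also uses the
following three conditions, which Theorem~\ref{thm:main} states openly.
\begin{enumerate}
\item[(a)] \emph{One more derivative.} It uses a Taylor remainder of order
$k$, and for $k=2$ its constant depends explicitly on $V^{(2)}$. For order $k$
we ask only that $V^{(k-1)}$ be Lipschitz. The bound~\eqref{eq:bound} holds
under the printed $C^{k-1}$ assumption.
\item[(b)] \emph{Bounded Jacobians.} The bound on $J_x$ follows from the
Lipschitz assumption. The bounds on $J_z$ and $J_\theta$ are taken for granted
in the proof of \cite[Lemma C.1]{bl}. Together they give our constant $L$.
\item[(c)] \emph{Accurate states.} It replaces $\tilde V$ by
$V+\cO(\tilde a_x-a_x)$, with no term for $\tilde x-x$. This corresponds to
$\eta=0$. We allow $\eta=\cO(h^k)$.
\end{enumerate}
Finally, \cite[Theorem 2.1]{bl} displays $\cO(h^2)$ for both values of $k$.
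Its wording and its proof show that $\cO(h^k)$ is meant.

\subsection{Proof for Both Orders}
\label{app:proof}
\begin{proof}
Note that $\sum_i\delta_i=u_M-u_0\le U$. Define the defect of step $i$ by
\[
  \tau_i=\int_{r_i}^{r_{i+1}}\big(V(r)-D_iV\big)\,e^r\,\rmd r .
\]

\emph{Step 1: the defects.} If $k=1$, then $D_iV=V_i$ and
$\|\tau_i\|\le\delta_i\omega$.

Let $k=2$. The starting step has $\|\tau_0\|\le Kh\delta_0\le UKh^2$. For
$i\ge1$, let $\bar r=r_i+h_i/2$ be the midpoint of the step and let
$q=(V_i-V_{i-1})/h_{i-1}$. Then $D_iV=V_i+(\bar r-r_i)q$, so
\begin{equation}
  \label{eq:split}
  V(r)-D_iV=\int_{r_i}^{r}\big(V'(s)-q\big)\,\rmd s+(r-\bar r)\,q .
\end{equation}
Since $q$ is the average of $V'$ over $[r_{i-1},r_i]$, we have $\|q\|\le K$,
and the integral in~\eqref{eq:split} has norm at most $h\omega$. Since
$r-\bar r$ integrates to zero over the step,
\[
  \bigg|\int_{r_i}^{r_{i+1}}(r-\bar r)\,e^r\,\rmd r\bigg|
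  =\bigg|\int_{r_i}^{r_{i+1}}(r-\bar r)(e^r-e^{\bar r})\,\rmd r\bigg|
  \le h\cdot\frac h2\cdot\delta_i .
\]
Hence $\|\tau_i\|\le\delta_i(h\omega+Kh^2/2)$. For either $k$, summing gives
\begin{equation}
  \label{eq:defects}
  \sum_{i=0}^{M-1}\|\tau_i\|\le U\Big(h^{k-1}\omega+\tfrac32Kh^2\Big).
\end{equation}

\emph{Step 2: their accumulation.} Let
$E_i=\max_{j\le i}\|\tilde y_j-y_j\|$. Subtracting~\eqref{eq:exact}
from~\eqref{eq:scheme} gives
\[
  \tilde y_{i+1}-y_{i+1}=\tilde y_i-y_i-\delta_iD_i(\tilde V-V)+\tau_i .
\]
For $j\le i$, the vector
$\tilde V_j-V_j=(\tilde y_j-y_j)\tilde A_j+y_j(\tilde A_j-A_j)$ has norm at
most $LE_i+\eta$. The absolute values of the coefficients of $D_i$ sum to at
most $\kappa$. Therefore
\[
  E_{i+1}\le(1+\kappa L\delta_i)E_i+\kappa\eta\delta_i+\|\tau_i\| .
\]
Since $E_0=0$ and $\prod_i(1+\kappa L\delta_i)\le e^{\kappa LU}$, iterating
gives $E_M\le e^{\kappa LU}\big(\kappa\eta U+\sum_i\|\tau_i\|\big)$.
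With~\eqref{eq:defects}, this is~\eqref{eq:bound}.

If $V^{(k-1)}$ is Lipschitz, then $\omega=\cO(h)$, so $E_M=\cO(h^k)$ when
$\eta=\cO(h^k)$. The errors in $a_z$ and $a_\theta$ are at most $E_M$, and the
error in $a_x$ is at most $E_M/\min_t\alpha_t$.
\end{proof}

\section{Details on the Hypotheses}
\label{app:examples}
Each example below satisfies the four printed assumptions of~\cite{bl}. On
$[t_0,T]=[0,1]$ take the variance preserving schedule
$\alpha_t=(1+e^{2t})^{-1/2}$, $\sigma_t=e^t\alpha_t$, so that $r=t$. Use the
uniform grid with $h=1/M$. The model does not depend on $\theta$, the variable
$z$ is a scalar, and gradients are taken at $z=0$. The loss is the first
coordinate of $x/\alpha_0$. States are exact unless stated otherwise.

\medskip\noindent
\textbf{The exponent.} In dimension one let $\epsilon=z\phi(t)$. Then
$\alpha a_x\equiv1$, both exactly and numerically, and $V^x=0$, $V^z=\phi$.
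The error in $a_z(1)$ is
\[
  R_M\phi=\int_0^1\phi(t)e^t\,\rmd t-\sum_{i=0}^{M-1}\delta_iD_i\phi .
\]
For $k=1$ and $\phi(t)=t$ this is
$\sum_i\int_{t_i}^{t_{i+1}}(t-t_i)e^t\,\rmd t\ge h/2$, which is not
$\cO(h^2)$.

\medskip\noindent
\textbf{Condition (a).} Keep this model and let $k\in\{1,2\}$. The function
$\phi_M(t)=\sin^2(\pi Mt)$ vanishes on the grid, so $R_M\phi_M\ge1/2$, while
its $C^{k-1}$ norm is $\cO(M^{k-1})$. The bounded linear functionals $M^kR_M$
on $C^{k-1}[0,1]$ thus have unbounded norms. By the uniform boundedness
principle, $M^kR_M\phi$ is unbounded for some fixed $\phi\in C^{k-1}[0,1]$.
For this $\phi$ the error is not $\cO(h^k)$.

\medskip\noindent
\textbf{Condition (b).} Put $\beta(t)=-\int_0^tse^s\,\rmd s$ and
$\chi(z,t)=(1-t)\sin\big(z/(1-t)^3\big)$, with $\chi(z,1)=0$. For
$x=(x^{(1)},x^{(2)})\in\R^2$ let
\[
  \epsilon=\begin{pmatrix}t\,x^{(2)}/\alpha_t\\0\end{pmatrix}
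  +\chi(z,t)\begin{pmatrix}-\beta(t)\\1\end{pmatrix}.
\]
Then $\alpha a_x=(1,\beta)$, $V^x=(0,t)$ and $V^z=0$, so $V$ is smooth and
$a_z\equiv0$. AdjointDEIS-1 gives $\alpha_i\tilde a_{x,i}=(1,\tilde\beta_i)$
with $\tilde\beta_i-\beta_i\ge ih^2/2$, as in the first example. Keeping only
the last term of the following sum,
\[
  -\tilde a_{z,M}
  =\sum_{i=0}^{M-1}\delta_i\,\frac{\tilde\beta_i-\beta_i}{(1-t_i)^2}
  \ge\frac{1-h}{2}.
\]
Here $J_z$ is unbounded and the solver does not converge.

\medskip\noindent
\textbf{Condition (c).} In dimension one let $\epsilon=x\sin z$ and
$x_t\equiv0$, so that $V\equiv0$ and $a_z\equiv0$. Supply the states
$\tilde x_i=\nu>0$. Then $\eta=\nu$, and both solvers return
$\tilde a_{z,M}=-(e-1)\nu$. The error is $\cO(h^k)$ only if $\eta$ is. In
particular, first-order states can reduce AdjointDEIS-2M to first order.

\section{Proof of Theorem~\ref{thm:sde}}
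\label{app:sde}
\begin{proof}
Fix a continuous path of $w$. Integration by parts shows that
\[
  N_t=\int_0^tG(s)\circ\rmd w_s=G(t)w_t-\int_0^t\dot G(s)w_s\,\rmd s
\]
is a fixed continuous function. The solution started from $\xi$ at time $t$
satisfies
\[
  X_s=\xi+\int_t^sF(X_p,p)\,\rmd p+N_s-N_t,\qquad t\le s\le T .
\]
The drift is Lipschitz in $x$ with constant $B=\sup\|\partial_xF\|$, so Picard
iteration gives a unique continuous solution for every $(t,\xi)$. For
$\xi=x_t$ this solution is $x$. Picard iteration also gives a unique solution
$a$ of the linear equation~\eqref{eq:sdeadj}. As limits of the iterates, $x$
and $a$ are measurable in $(x_0,w)$. It remains to identify $a(t)$ as the
gradient.

Take $\xi=x_t+v$ and put $\Delta_s=X_s-x_s$. The noise cancels, so $\Delta$ is
continuously differentiable, with $\Delta_t=v$ and
$\dot\Delta_s=F(x_s+\Delta_s,s)-F(x_s,s)$. Gr\"onwall's inequality gives
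$\|\Delta_s\|\le e^{BT}\|v\|$. Hence, as $v\to0$,
\[
  \frac{\rmd}{\rmd s}\big(a(s)\Delta_s\big)
  =a(s)\big[F(x_s+\Delta_s,s)-F(x_s,s)-\partial_xF(x_s,s)\Delta_s\big]
  =o(\|v\|).
\]
This holds uniformly in $s$, because $a$ is bounded and $\partial_xF$ is
uniformly continuous on a compact neighborhood of the graph of $x$.
Integrating over $[t,T]$ and using the differentiability of $\cL$ at $x_T$, we
obtain
\[
  \cL(X_T)-\cL(x_T)=a(T)\Delta_T+o(\|v\|)=a(t)v+o(\|v\|).
\]
Thus $\partial\cL(x_T)/\partial x_t$ exists and equals $a(t)$.
\end{proof}

\end{document}
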